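# The Latency Cost of Solving Large Triangular Systems with Sublinear Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective inversion lets $p$ processors solve an $n\times n$ triangular system with $o(n)$ words along the critical path, but the number of messages then grows with $n$. We show that this growth is forced. Our lower bounds cover every exact algorithm whose messages are analytic functions of the sender's data. They allow any layout that stores each matrix entry once and gives no processor more than a small constant fraction of the matrix. For $n\ge p$, the bandwidth cost $W$ and latency cost $S$ satisfy either $W=\Omega(n)$ or $S\cdot W=\Omega\big(\frac{n^2}{p}\log\frac nW\big)$.

We give a matching algorithm for balanced layouts when $p$ is large, $n\ge p^2$, and $n$ and $\sqrt p$ are powers of two. In this range, the optimal bandwidth for $k\le n/p$ right hand sides is $\Theta\big(n(k+\sqrt{\log p})/\sqrt p\big)$. For one right hand side, changing the bandwidth budget by a constant factor around $n$ changes the optimal latency from $\Theta(\sqrt p)$ to $\Theta(n/p)$. The single-copy assumption is necessary: with replicated input and the same asymptotic storage, $O(p\log p)$ messages suffice.

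## I. Introduction

Dense direct solvers end with a triangular solve (TRSM),
$$L\cdot X=B,$$
where $L\in\mathbb R^{n\times n}$ is lower triangular and $B,X\in\mathbb R^{n\times k}$. We study the number of words $W$ and messages $S$ on the critical path when $p$ processors solve a system with $k\ll n$.

For small $k$, parallel substitution needs only $O(\sqrt p)$ messages, but it moves $\Omega(n)$ words however large $p$ is [2]. Wicky, Solomonik and Hoefler [1] avoid this bandwidth cost by inverting diagonal blocks of $L$. For $n>4k\sqrt p$ they state the costs
$$W=O\Big(\frac{nk}{\sqrt p}\Big),\qquad S=O\Big(\log^2p+\Big(\frac nk\Big)^{3/4}\frac{\log p}{p^{1/8}}\Big).\tag{1}$$
On a fixed machine, this latency grows without bound as $n$ grows. Neither matrix multiplication nor substitution needs such growth. We ask whether it comes from the method or from the problem.

It comes from the problem. We consider exact algorithms with arbitrary analytic local computations, which include recomputation, coded messages and fast matrix multiplication. Suppose that $n\ge p$, that each entry of $L$ starts on one processor, and that no processor holds more than $n^2/2048$ entries. We prove (Theorem 1) that
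$$W=\Omega(n)\qquad\text{or}\qquad S\cdot W=\Omega\Big(\frac{n^2}{p}\log\frac nW\Big).$$
One consequence is $W=\Omega(n\sqrt{\log p/p})$. A triangular solve therefore needs asymptotically more bandwidth than a matrix–vector product.

The proof shows that every such algorithm obeys the dependencies of substitution, up to $O(pW/n)$ exceptions in a typical row. Because $L$ is dense, so few exceptions cannot break the dependency chains, whatever the layout.

We then give a systolic algorithm whose cells are groups of processors that apply inverted blocks. For large $p$, $n\ge p^2$ and $k\le n/p$, it matches our lower bounds for balanced layouts, including the logarithm (Theorem 4). In this range, solvers with optimal bandwidth need latency proportional to $n$ when $k=o(\sqrt p)$, and only $\Theta(\sqrt p)$ when $k\ge\sqrt p$.

## II. Preliminaries

### A. Execution Time Model

We use the cost model $T=\alpha S+\beta W+\gamma F$ of [1], [2]. A message contains at least one word, and a word is a real number. A processor sends one message at a time and receives one message at a time.

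One message *precedes* another if some processor sends both in that order, receives both in that order, or receives the first before sending the second. This relation is acyclic. The costs $S$ and $W$ are the largest numbers of messages and of words on a chain, and $F$ is the flop count along the critical path. Thus $S\le W$, and each processor sends at most $W$ words and receives at most $W$ words. Our lower bounds restrict neither flops nor working memory.

**Layouts:** By an *entry* we mean an entry of $L$ below the diagonal. A *layout* assigns each entry to exactly one processor, its *holder*. We write $M$ for the largest number of entries on a processor and call the layout *balanced* if $M\le 2n^2/p$. In the lower bounds, $B$ and the diagonal of $L$ may be known to everyone, and each element of $X$ may be output anywhere.

**Algorithms:** An algorithm is *analytic* if the following hold on some nonempty open set of inputs:

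- The communication pattern is fixed.
- Each word sent or output is a real-analytic function of the processor's initial data and the words it has already received.
- The output is exactly $L^{-1}B$.

Every exact algorithm built from arithmetic operations and comparisons is analytic. Its countably many branches partition the inputs into semialgebraic sets, and one of these has interior points. Some regularity assumption is needed, since otherwise one real number could encode the whole matrix.

**Rounds:** Put $b=\lceil W/S\rceil$ and cut each message of $w$ words into $\lceil w/b\rceil$ consecutive packets of at most $b$ words. A chain contains at most $S+W/b\le2S$ packets. Schedule each packet in the round given by the length of the longest chain ending in it. This produces $R$ rounds with
$$R\le 2S,\qquad b\le 2W/S.\tag{2}$$
In each round, a processor sends at most one packet and receives at most one. "Time $t$" means the end of round $t$. Processors are idle after time $R$.

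### B. Notation

Logarithms have base two, and constants in asymptotic notation are absolute. For a vector $x$ and an index set $E$, the subvector is $x_E$. The interval $(a,a']$ consists of the integers $a+1,\dots,a'$. As in [1], $\mathbb 1_q$ equals $1$ if $q>1$ and $0$ otherwise.

### C. Previous Work

*1) Collective Communication:* A broadcast or reduction of $w$ words among $q$ processors takes $O(\log q)$ messages and $O(w+\log q)$ words and flops, by recursive halving and doubling [3]. The additive $\log q$ comes from rounding message lengths up to whole words.

*2) Triangular Solve by Substitution:* Systolic and wavefront solvers go back to Kung and Leiserson [4], Heath and Romine [5], and Bisseling and van de Vorst [6]. Solomonik, Carson, Knight and Demmel [2], extending the approach of Papadimitriou and Ullman [7], prove $W=\Omega(n)$ and $F\cdot S=\Omega(n^2)$ for load-balanced schedules of the substitution graph. These are the closest earlier trade-offs. They concern a fixed dependency graph, and algorithms that invert blocks escape them.

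*3) Selective Inversion:* Raghavan [8] used selective inversion for sparse solves, and [1] analyzed it for dense TRSM. Tang [9] has questioned the analysis of the recursive baseline in [1], which we do not use.

The tuning behind (1) inverts each diagonal block on a grid of side $\Theta((k/n)^{1/4}p^{3/8})$, so it implicitly needs $n/k=O(p^{3/2})$. Theorem 1 shows that for $k=o(\sqrt p)$, no algorithm in our model extends (1) to all larger $n$.

*4) Lower Bounds for Arbitrary Algorithms:* Abelson [10] introduced lower bounds for protocols with smooth messages. They were developed by Luo and Tsitsiklis [11], and similar arguments were applied to QR by Demmel, Grigori, Hoemmen and Langou [12]. These arguments bound the number of words. Recent bounds on the number of matrix–vector products needed to solve a system [13] restrict how the matrix is accessed.

Following a frontier of unknown values from round to round is familiar from pointer chasing [14], and our identity (3) is a linear-algebraic form of the chain rule for information. We know of no earlier bandwidth–latency trade-off for triangular solves that is independent of the algorithm.

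## III. Row Dependencies of an Arbitrary Solver

Fix an analytic algorithm. In its open set of inputs, choose a point at which all minors of $X$ are nonzero. Freeze $B$ and the diagonal of $L$ there, and let the entries range over a small ball. Let $\mathbb F$ be the field of quotients of analytic functions on this ball, and let $x\in\mathbb F^n$ be a column of $X$.

### A. Functional Dependence

For $G\subseteq\mathbb F$, let $\operatorname{cl}(G)$ consist of the functions $f$ whose differential lies in the $\mathbb F$-span of $\{dg:g\in G\}$. Equivalently, $\eta f=0$ for every vector field $\eta$ with coefficients in $\mathbb F$ that annihilates $G$. Hence $\operatorname{cl}(G)$ is a subfield, and it contains all analytic functions of elements of $G$.

Let $\operatorname{rank}(A\mid G)$ be the dimension of the span of the differentials of $A$ modulo those of $G$. The next lemma is the standard Lie bracket argument from Frobenius' theorem.

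**Lemma 1.** *If a vector field $\xi$ maps $G$ into $\operatorname{cl}(G)$, then it maps $\operatorname{cl}(G)$ into itself.*

*Proof.* Let $\eta$ annihilate $G$, and hence $\operatorname{cl}(G)$. Then the vector field $\xi\eta-\eta\xi$ annihilates $G$, and hence $\operatorname{cl}(G)$. For $f\in\operatorname{cl}(G)$ this gives $\eta(\xi f)=\xi(\eta f)=0$. ∎

### B. Withheld Rows

Let $D_P$ be the set of entries held by processor $P$, and put $E_{P,i}=\{j<i:L_{ij}\in D_P\}$. Let $G_{P,t}$ consist of $D_P$ and the words that $P$ has received by time $t$. Put $V_{P,t}=\operatorname{cl}(G_{P,t})$.

The *local gradient* of a word sent by $P$ is its vector of partial derivatives with respect to $D_P$, with the received words held fixed. For a word sent in round $t+1$ or earlier, its components lie in $V_{P,t}$. Let $U_P(t)\subseteq\mathbb F^{D_P}$ be spanned by the local gradients of the words that $P$ has sent by time $t$. Define
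$$K_{P,i}(t)=\{\text{row } i\text{ of } y:\ y\in U_P(t),\ y\text{ vanishes on all rows after }i\}\subseteq\mathbb F^{E_{P,i}}.$$
These spaces grow with $t$. By Gaussian elimination, $K_{P,i}(t)$, $K_{P,i}(t+1)$ and their orthogonal complements have bases over $V_{P,t}$.

The spaces $K_{P,i}(t)$ are the successive quotients of a filtration of $U_P(t)$. Writing $d_{P,i}=\dim K_{P,i}(R)$, we therefore have
$$\sum_i\dim K_{P,i}(t)=\dim U_P(t),\qquad \sum_{P,i}d_{P,i}\le pW.\tag{3}$$

We say that $P$ **withholds** row $i$ at time $t$ if $x_{E_{P,i}}\notin K_{P,i}(t)$. Informally, the messages sent so far and the earlier rows do not determine $P$'s partial sum for row $i$. At time $0$, each processor withholds every row in which it holds an entry. Once it stops withholding a row, it never resumes.

**Lemma 2.** *Let $E=E_{P,i}$ and $u\in K_{P,i}(t)^\perp$. There is a vector field $\xi$, supported on $P$'s entries in rows $\ge i$, that annihilates every word sent by any processor up to time $t$ and satisfies*
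$$\xi x_j=0\quad(j<i),\qquad \xi x_i=-\langle u,x_E\rangle/L_{ii}.$$
*If $u$ has components in $V_{P,t}$, the coefficients of $\xi$ can be chosen in $V_{P,t}$.*

*Proof.* Set $\xi=u$ on row $i$ and $\xi=0$ on earlier rows. For $y\in U_P(t)$, consider the rule that maps the part of $y$ after row $i$ to $-\langle u,\text{row }i\text{ of }y\rangle$. This is a well-defined linear functional, because $u\perp K_{P,i}(t)$. Extending it defines $\xi$ on the later rows so that $\xi\perp U_P(t)$. If $u$ lies over $V_{P,t}$, this is a solvable linear system over that field, so it has a solution there.

Now use induction on the rounds. A word depends on earlier words, which $\xi$ annihilates, and on the sender's entries. If the sender is not $P$, then $\xi$ does not move those entries. If it is $P$, then $\xi$ is orthogonal to the local gradient. In both cases the chain rule shows that $\xi$ annihilates the word. The formulas for $x$ follow by differentiating the first $i$ equations of the system. ∎

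### C. Dependency Rules

The **deficit** $\delta_{P,t}(j)$ is the least size of a set $A\subseteq\{1,\dots,j-1\}$ such that $x_j\in\operatorname{cl}(G_{P,t}\cup x_A)$. It is $\infty$ if no such set exists. It counts the earlier unknowns that $P$ would have to be told in order to determine $x_j$.

Choosing a basis of $x_E$ greedily, in increasing order of index, gives
$$\operatorname{rank}(x_E\mid G_{P,t})\le r\ \Longrightarrow\ \delta_{P,t}(j)\le r\text{ for all but at most }r\text{ indices }j\in E.\tag{4}$$

**Lemma 3.** *Write $E=E_{P,i}$.*

*(a) In one round, a processor stops withholding at most $b$ rows.*

*(b) If $P$ does not withhold $i$ at time $t+1$, then $\operatorname{rank}(x_E\mid G_{P,t})\le d_{P,i}$.*

*(c) If $\delta_{P,t}(i)\le r$, then $\operatorname{rank}(x_E\mid G_{P,t})\le r+d_{P,i}$.*

*(d) If $Q$ withholds $j$ at time $t$, then $\delta_{P,t+\tau}(j)$ is finite for at most $2^\tau$ processors $P$. For $\tau=0$, it can be finite only for $P=Q$.*

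*Proof.* (a) For each such row, $K_{P,i}$ grows strictly. By (3), the total growth in one round is at most $b$.

(b) The vector $x_E$ lies in $K_{P,i}(t+1)$. This space has dimension at most $d_{P,i}$ and a basis over $V_{P,t}$. So at most $d_{P,i}$ coordinates of $x_E$ determine the others linearly over $V_{P,t}$.

(c) Choose $A\subseteq\{1,\dots,i-1\}$ with $|A|\le r$ and $x_i\in V':=\operatorname{cl}(G_{P,t}\cup x_A)$. Take $u\in K_{P,i}(t)^\perp$ over $V_{P,t}$, and take $\xi$ from Lemma 2. This vector field maps $D_P$ into $V_{P,t}$ and annihilates both $x_A$ and the received words. Lemma 1 gives $\xi x_i\in V'$, so $\langle u,x_E\rangle\in V'$.

Letting $u$ run through a basis gives at least $|E|-d_{P,i}$ independent linear equations for $x_E$ over $V'$. Hence $\operatorname{rank}(x_E\mid G_{P,t}\cup x_A)\le d_{P,i}$, which proves the claim.

(d) Choose $u\in K_{Q,j}(t)^\perp$ that is not orthogonal to $x_{E_{Q,j}}$, and take $\xi$ from Lemma 2. It annihilates $x_1,\dots,x_{j-1}$ but not $x_j$.

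Mark $Q$ at time $t$. In each later round, mark the receivers of packets sent by marked processors. The number of marked processors at most doubles per round. By induction, $\xi$ annihilates $G_{P,t'}$ whenever $P$ is unmarked at time $t'\ge t$. For such $P$ we have $\delta_{P,t'}(j)=\infty$. ∎

## IV. Communication Lower Bounds

Fix a positive integer $z\ge 2pW/n$. Call row $i$ *light* if $\sum_Pd_{P,i}\le z$. By (3), there are $N\ge n/2$ light rows. In Sections IV-A and IV-B we consider only light indices, for both rows and columns, and renumber them $1,\dots,N$ in order. Withholding and deficits keep their meanings from the full matrix.

An entry $(i,j)$ with holder $P$ is **open** at time $t$ if $P$ withholds row $i$ at that time. The *deficit of the entry* is $\delta_{P,t}(j)$. Lemma 3 gives two rules for every row $i$.

- **Rule 1.** At most $z$ entries of row $i$ have deficit greater than $z$ at time $t$ and are not open at time $t+1$.
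- **Rule 2.** If $\delta_{P,t}(i)\le r$ for some $P$, then at most $r+2z$ entries of row $i$ have deficit greater than $r+z$ at time $t$.

Rule 1 follows by applying Lemma 3(b) and (4) to each holder and adding up the exceptions. For Rule 2, Lemma 3(d) shows that no processor other than $P$ withholds $i$ at time $t$. By Rule 1, those processors contribute at most $z$ exceptions. By Lemma 3(c) and (4), $P$ contributes at most $r+z$.

### A. Fronts

We call $(a,t)$ a **front** if, in every row $i>a$, all but at most $z$ of the entries $(i,j)$ with $a<j<i$ are open at time $t$. The pair $(0,0)$ is a front. A row is **blocked** at time $t$ if more than $4z$ of its entries have infinite deficit at that time.

**Lemma 4.** *If at least $4z$ of the rows $1,\dots,a$ are blocked at time $t$, then $t<R$ and $(a,t+1)$ is a front.*

*Proof.* By Rule 2 with $r=2z$, each blocked row $j$ has $\delta_{P,t}(j)>2z$ for all $P$. The processor that outputs $x_j$ has deficit zero from time $R$ on, so $t<R$.

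Every row $i>a$ now contains at least $4z$ entries of deficit greater than $2z$. By Rule 2 with $r=z$, we have $\delta_{P,t}(i)>z$ for all $P$ and all $i>a$. Thus all entries in columns after $a$ have deficit greater than $z$, and Rule 1 completes the proof. ∎

The new front again has only $z$ exceptions per row, so exceptions do not accumulate as the argument is repeated.

### B. Advancing a Front

Let $\tau\ge0$ be an integer with $\tau2^\tau b\le z$, and put
$$\Delta=\max\big(512z,\sqrt{128M}\big).$$
We search for blocked rows in intervals of doubling length. The search can continue for long only if one processor holds a large block. That processor then needs proportionally many rounds to stop withholding its rows.

**Lemma 5.** *If $(a,t)$ is a front and $a+\Delta\le N$, then there is a front $(a',t')$ with*
$$a<a'\le a+\Delta,\qquad t'=t+1+\tau\,\frac{a'-a}{128z}\le R.$$

*Proof.* Define
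$$h_s=2^s\cdot32z,\quad I_s=(a+h_s,\,a+2h_s]\quad(s\ge0),\qquad t_s=t+2^{s-1}\tau\quad(s\ge1).$$
Stage $s\ge1$ *succeeds* if at least $4z$ rows of $I_s$ are blocked at time $t_s$. In that case Lemma 4 gives the front $(a+2h_s,\,t_s+1)$, whose time has the required form. It remains to find a successful stage with $2h_s\le\Delta$. We run the stages in order until one succeeds.

**Counting in a failed stage.** Call an entry of $I_s\times I_{s-1}$ *bad* if it is not open at time $t$ or has infinite deficit at time $t_s$. Call it *good* otherwise. If stage $s$ fails, the number of bad entries is at most
$$zh_s+4zh_s+4zh_{s-1}=7zh_s.\tag{5}$$
The three terms count entries that are not open, infinite deficits in unblocked rows, and entries of blocked rows. Hence any set of at least $h_{s-1}/2=h_s/4$ columns of $I_{s-1}$ contains a column with at most $28z$ bad entries.

**Claim.** If stages $1,\dots,s$ fail, there is a set $A_s\subseteq I_s$ of at least $h_s/2$ rows, each withheld by some processor at time $t_{s+1}$. For $s\ge2$, a single processor withholds all of them.

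For $s=1$, choose a column $j\in I_0$ with at most $28z$ bad entries. Row $j$ has more than $z$ entries in columns after $a$, so some processor withholds it at time $t$. The good entries in column $j$ have finite deficit at time $t+\tau$. By Lemma 3(d), they belong to at most $2^\tau$ processors.

These entries are open at time $t$. By Lemma 3(a), all but $2^\tau\cdot2\tau b\le2z$ of them are still open at time $t_2=t+2\tau$. This leaves at least $64z-28z-2z\ge h_1/2$ rows.

For $s\ge2$, choose a column $j\in A_{s-1}$ with at most $28z$ bad entries. Some processor $Q$ withholds $j$ at time $t_s$. By Lemma 3(d), $Q$ holds every good entry in this column, so it withholds at least $h_s-28z$ rows of $I_s$ at time $t$. At time $t_{s+1}$ it still withholds at least
$$h_s-28z-2^s\tau b\ \ge\ h_s-28z-2^sz\ \ge\ h_s/2$$
of them. This proves the claim.

**Termination.** Stages $1$, $2$ and $3$ have $2h_s\le512z\le\Delta$. Suppose that a stage $s\ge3$ is reached and fails. One processor withholds all of $A_{s-1}$ at time $t_s$. By Lemma 3(d), it holds every good entry of $I_s\times A_{s-1}$. By (5),
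$$M\ge h_s^2/4-7zh_s\ge h_s^2/8.$$
The next stage therefore has $2h_{s+1}=4h_s\le\sqrt{128M}\le\Delta$. Every stage reached thus lies within $(a,a+\Delta]$. Since $h_s$ doubles, some stage succeeds. ∎

### C. Total Cost

Suppose that $z\le n/2048$ and $M\le n^2/2048$, so that $\Delta\le n/4$. Starting from $(0,0)$, apply Lemma 5 as long as possible. The last front has $a>N-\Delta\ge n/4$, and at least $a/\Delta$ applications were needed to reach it. Adding the time increments and using (2) gives
$$2S\ \ge\ R\ \ge\ \frac{n}{4\Delta}+\frac{\tau n}{512z}.\tag{6}$$

**Theorem 1.** *Let $n\ge p\ge2$ and $k\ge1$. Every analytic algorithm, on every layout with $M\le n^2/2048$, satisfies the following.*

*(a) $S=\Omega\Big(\min\Big(\dfrac n{\sqrt M},\dfrac{n^2}{pW}\Big)\Big)$.*

*(b) If $W\le2^{-22}n$, then $S=\Omega\Big(\dfrac{n^2}{pW}\log\dfrac nW\Big)$.*

*(c) $W=\Omega\big(n\sqrt{\log p/p}\big)$.*

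*Proof.* The function $x_n$ depends on all entries, and no processor holds them all. Hence $W\ge S\ge1$.

(a) Take $z=\lceil2pW/n\rceil$ and $\tau=0$. Then $\Delta=O(pW/n+\sqrt M)$. If $z\le n/2048$, use (6). Otherwise $pW/n+\sqrt M=\Omega(n)$, and $S\ge1$ suffices.

(b) Take $z=\max(\lceil2pW/n\rceil,2b)$. Since $p\le n$ and $b\le W$, we have $z\le2W\le n/2048$. Let $\tau$ be the largest integer with $\tau2^\tau b\le z$. Then $\tau\ge1$ and $z/b<4^{\tau+1}$, so $\tau\ge\frac14\log(z/b)$.

Inequality (6) gives $Sz\ge\tau n/1024$. Together with (2), this yields
$$\frac zb\ \ge\ \frac{Sz}{2W}\ \ge\ \frac{n}{2048W}\ \ge\ \sqrt{\frac nW}\ >\ 2.$$
Therefore $\tau\ge\frac18\log(n/W)$. Also $z>2b$, so $z=\lceil2pW/n\rceil\le3pW/n$. Substituting both bounds into $S\ge\tau n/(1024z)$ proves (b).

(c) If $W>2^{-22}n/p^{1/4}$, the claim is immediate. Otherwise (b) gives $W^2\ge SW=\Omega(n^2\log p/p)$. ∎

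We have not tried to optimize the constants.

### D. Multiple Right Hand Sides

The bandwidth term $nk/\sqrt p$ in (1) is also necessary.

**Theorem 2.** *Let $p\ge4096$ and $k\le n/\sqrt p$. Every analytic algorithm on a balanced layout has $W\ge nk/(48\sqrt p)$.*

*Proof.* We use all rows again and apply Lemma 3 to each column of $X$. The spaces $K_{P,i}$ are the same for all columns. We may assume $W\le nk/\sqrt p$, so that
$$\Lambda:=k+\sqrt{2M}+W/k\le4n/\sqrt p\le n/16.$$

Fix $P$ and $i$, and let $E=E_{P,i}$. For each column $x$ of $X$, either $P$ outputs $x_i$, or Lemma 3(d) shows that $P$ does not withhold $i$ at time $R$. Parts (c) and (b) of that lemma, respectively, give $\operatorname{rank}(x_E\mid G_{P,R})\le d_{P,i}$. Since $P$ receives at most $W$ words,
$$\operatorname{rank}(X(E,:)\mid D_P)\le k\,d_{P,i}+W.$$

Suppose that $P$ lacks fewer than $k$ entries in each of $r$ rows. In the $s$-th of these rows it holds at least $s-k$ entries, so $r\le k+\sqrt{2M}$. In every other row $j\in E$, select $k$ entries that $P$ lacks. The Jacobian of these rows of $X$ with respect to the selected entries is block triangular. Its diagonal blocks are nonsingular, because the $k\times k$ minors of $X$ are nonzero. The rank above is therefore at least $k(|E|-k-\sqrt{2M})$, and
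$$|E_{P,i}|\le d_{P,i}+\Lambda.\tag{7}$$

If $P$ outputs at most $k/2$ elements of row $i$ of $X$, then $K_{P,i}(R)$ contains at least $k/2$ columns of $X(E,:)$. Hence $d_{P,i}\ge\min(|E|,k/2)$, and (7) gives $|E|\le(1+2\Lambda/k)d_{P,i}$. In each row, at most one processor outputs more than $k/2$ elements, and for that processor we use (7) directly. Summing over $P$ and $i$ and using (3),
$$\frac{n^2}4\le\binom n2\le\Big(1+\frac{2\Lambda}k\Big)pW+n\Lambda\le\frac{9n\sqrt p}{k}\,W+\frac{n^2}{16}.$$
Rearranging proves the theorem. ∎

## V. Pipelined Triangular Solver

To match Theorem 1, a block step may use only $O(\log(n/W))$ messages. Collectives across the whole processor grid can be too expensive for this. We restrict collectives to groups of processors and connect the groups as a systolic array.

### A. Layout

Let $p=g^2q^2$ and $n=mn_0$, where $g,q,m,n_0$ are powers of two. Split the right hand sides into $\min(k,g)$ batches, numbered $c=0,1,\dots$, of at most $k_0=\lceil k/g\rceil$ columns each. We require
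$$m\ge g,\qquad n_0\ge gq,\qquad k_0n_0\ge q\log q,\qquad\text{and } m\ge p\text{ if }q>1.\tag{8}$$

The processors form groups $\Gamma(r,s)$, with $r$ and $s$ taken modulo $g$. Each group is a $q\times q$ grid with coordinates $(u,v)$. Partition $L$ into $n_0\times n_0$ blocks $L_{IJ}$, where $0\le J\le I<m$. Write $B_{Ic}$ and $X_{Ic}$ for block row $I$ of batch $c$. Within a block, $[u,v]$ selects the rows congruent to $u$ and the columns congruent to $v$ modulo $q$, while $[u]$ selects rows only.

For $J<I$, processor $(u,v)$ of $\Gamma(I,J)$ holds $L_{IJ}[u,v]$. The diagonal blocks are spread over all groups, to balance the cost of inverting them. Number the groups from $0$ to $g^2-1$, and let $\mathrm{Home}(I)$ be group number $I\bmod g^2$. Its processor $(u,v)$ holds $L_{II}[u,v]$, and its processor $(u,u)$ holds $B_{Ic}[u]$.

A group holds at most $(m/g)^2$ off-diagonal blocks and at most $\lceil m/g^2\rceil\le(m/g)^2$ diagonal blocks. The layout is therefore balanced.

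### B. Algorithm

In a transfer between groups, each processor sends to the processor with the same coordinates $(u,v)$. The partial sums $Y_{Ic}^{uv}$ start at zero.

---

$X=\textbf{Pipe-Inv-TRSM}(L,B,g,q,n_0)$

1. If $q>1$, each group gathers $m/p$ of its diagonal blocks on each of its processors, inverts them locally, and redistributes the inverses as $L_{II}^{-1}[u,v]$.
2. For $t=0,\dots,2m+g$, perform the following phases.
   - **Update.** For all $(I,c,e)$ with $0\le e\le\min(I,g-1)$ and $2I+c-e=t$, processor $(u,v)$ of $\Gamma(I,I-e)$ computes
   $$Y_{Ic}^{uv}\mathrel{+}=\sum_{J<I,\ J\equiv I-e\ (\mathrm{mod}\ g)}L_{IJ}[u,v]\,X_{Jc}[v].$$
   - **Solve.** For all $(I,c)$ with $2I+c=t$:
     1. Send $Y_{Ic}$ from $\Gamma(I,I)$ to $\mathrm{Home}(I)$.
     2. Reduce $Z[u]=B_{Ic}[u]-\sum_vY_{Ic}^{uv}$ onto $(u,u)$. Broadcast each $Z[v]$ along grid column $v$.
     3. Reduce $X_{Ic}[u]=\sum_vL_{II}^{-1}[u,v]\,Z[v]$ onto $(u,u)$. If $q=1$, use substitution instead.
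     4. Broadcast each $X_{Ic}[v]$ along grid column $v$, and send it to $\Gamma(I,I)$.
   - **Shift.** Send each $Y_{Ic}$ just updated with $e>0$ to $\Gamma(I,I-e+1)$. For all $(J,c,e)$ with $0\le e<g-1$ and $2J+c+e=t$, copy $X_{Jc}$ from $\Gamma(J+e,J)$ to $\Gamma(J+e+1,J)$.

---

The block $X_{Jc}$ is computed in step $2J+c$. For $1\le e<g$, it is present in $\Gamma(J+e,J)$ at the start of step $2J+c+e$.

Consider the update $(I,c,e)$, which takes place in step $t=2I+c-e$. If $e\ge1$, it has a *near* term $J=I-e$, whose operand is present at the start of step $t$. Its other terms are *far*: they have $J\le I-e-g$, and their operands arrive by the end of step $t-2g$. All operands are thus available in time.

As $e$ runs down to zero, every $J<I$ is included exactly once. Induction on $I$ gives $L_{II}X_{Ic}=B_{Ic}-\sum_{J<I}L_{IJ}X_{Jc}$, so the algorithm is correct.

For $q=1$ this is blocked systolic substitution [4]–[6]. For $g=1$ it is a variant of the algorithm of [1], on the cyclic layout, with each diagonal block inverted by one processor.

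## VI. Cost Analysis of the Pipelined Solver

### A. Inversion Cost

Each redistribution takes $q^2-1\le m$ direct exchanges of $(m/p)(n_0/q)^2$ words. Each processor inverts $m/p$ blocks. When $q>1$, the costs are
$$S_{\rm Inv}=O(m),\qquad W_{\rm Inv}=O(nn_0/p),\qquad F_{\rm Inv}=O(nn_0^2/p).$$

### B. Solve and Update Cost

There are $O(m)$ steps. Fix a step, a group and one of the roles in the algorithm. The group determines $e$ and the block index modulo $g$. The step then determines $2I+c$ (or $2J+c$). Since $0\le c<g$, at most one block and batch qualify. So each group takes part in $O(1)$ transfers and collectives per step.

**Latency Cost:** A step takes $O(\log 2q)$ messages.

**Bandwidth Cost:** A step takes $O(k_0n_0/q+\log q)$ words, which is $O(k_0n_0/q)$ by (8).

**Flop Cost:** The solve phase and the near term take $O(k_0n_0^2/q^2)$ flops per step. An update has at most $m/g$ far terms, and we spread their evaluation evenly over the preceding $g$ steps.

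A group's updates for one batch are $2g$ steps apart, so it works on at most $\min(k,g)$ updates at once. Since $\min(k,g)\,k_0\le2k$, the far terms take $O(g+kmn_0^2/p)$ flops per step. The term $g$ accounts for rounding and is at most $n_0/q$.

### C. Total Cost

Adding these costs proves the following.

**Theorem 3.** *Under (8), Pipe-Inv-TRSM solves $LX=B$ on a balanced layout with*
$$S=O(m\log2q),\qquad W=O\Big(\frac{nk_0}q+\mathbb 1_q\frac{nn_0}p\Big),\qquad F=O\Big(\frac{n^2k}p+\frac{nn_0k_0}{q^2}+\mathbb 1_q\frac{nn_0^2}p\Big).$$

## VII. Parameter Tuning

In this section, $n$ and $\sqrt p$ are powers of two, $p\ge4096$, $n\ge p^2$ and $k\le n/p$. Put
$$w_0=\frac{n\,(k+\sqrt{\log p})}{\sqrt p}.$$
We seek the least latency under a bandwidth budget $w$. Below, $\varepsilon$ is a sufficiently small absolute constant and $C$ is a sufficiently large one.

**Sublinear bandwidth:** Let $Cw_0\le w\le\varepsilon n$. Let $q$ be the least power of two that is at least $C_1n/w$, where the constant $C_1\ge1$ is fixed below. Choose
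$$g=\sqrt p/q,\qquad n_0=p/q,\qquad m=nq/p.$$
If $C\ge2C_1$, then $g\ge k+\sqrt{\log p}$. Hence $k_0=1$ and $n_0/q=g^2\ge\log p$. Also $m\ge p$, so (8) holds. Theorem 3 gives $W=O(n/q)$, and taking $C_1$ at least as large as the implied constant ensures $W\le w$. The other costs are
$$S=O\Big(\frac{n^2}{pw}\log\frac nw\Big),\qquad F=O\Big(\frac{n^2k}p+np\Big)=O\Big(\frac{n^2k}p\Big).$$

**Linear or larger bandwidth:** Choose $q=1$ and $g=m=\sqrt p$. Then
$$S=O(\sqrt p),\qquad W=O\Big(n+\frac{nk}{\sqrt p}\Big),\qquad F=O\Big(\frac{n^2k}p+\frac{n^2}{\sqrt p}\Big).$$
For $k\ge\sqrt p$, the flop cost is $O(n^2k/p)$. For smaller $k$, taking $m=\Theta(p/k)$ attains that flop cost with $S=O(p/k)$.

Theorems 1(c) and 2 give $W=\Omega(w_0)$. Theorem 1(b) matches the first choice of parameters, and Theorem 1(a) matches the second. This proves our main result.

**Theorem 4.** *Let $n$ and $\sqrt p$ be powers of two, with $p\ge4096$, $n\ge p^2$ and $k\le n/p$. Over all analytic algorithms and balanced layouts, the least bandwidth is $\Theta(w_0)$. The least latency subject to $W\le w$ is*
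$$S^*(w)=\begin{cases}\Theta\Big(\dfrac{n^2}{pw}\log\dfrac nw\Big)&\text{if } Cw_0\le w\le\varepsilon n,\\[2ex]\Theta(\sqrt p)&\text{if } C\max(n,w_0)\le w\le2Cn^2/p^{3/2}.\end{cases}$$
*The optimum is attained with $F=O(n^2k/p)$ in the first case, and in the second case when $k\ge\sqrt p$.*

For $k=1$ and large $p$, we obtain $S^*(\varepsilon n)=\Theta(n/p)$ and $S^*(Cn)=\Theta(\sqrt p)$. On a fixed machine, the ratio of these latencies is unbounded, although the budgets differ only by a constant factor.

**Replicated input:** Theorem 1 fails if entries may start on several processors, even with $O(n^2/p)$ entries per processor. Take $g=1$, $q=\sqrt p$, $m=p$ and $n_0=n/p$. Give every processor a copy of all diagonal blocks, which adds at most $n^2/p$ entries, and omit the inversion.

To form $L_{II}^{-1}[u,v]\,Z[v]$, a processor pads $Z[v]$ with zero rows, solves with $L_{II}$ by substitution, and keeps the rows congruent to $u$. Over all blocks this adds $O(mn_0^2k)=O(n^2k/p)$ flops. By Section VI-B, the total cost is
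$$S=O(p\log p),\qquad W=O(nk/\sqrt p),\qquad F=O(n^2k/p).$$
This cost assumes that the copies are present at the start. Creating them from a single-copy layout would take far more bandwidth.

## VIII. Conclusion

| Right hand sides | Optimal $W$ | Optimal $S$ at that bandwidth | $F$ attained |
|---|---|---|---|
| $k\le\sqrt{\log p}$ | $n\sqrt{\dfrac{\log p}{p}}$ | $n\sqrt{\dfrac{\log p}{p}}$ | $\dfrac{n^2k}p$ |
| $\sqrt{\log p}\le k=o(\sqrt p)$ | $\dfrac{nk}{\sqrt p}$ | $\dfrac n{k\sqrt p}\log\dfrac{\sqrt p}k$ | $\dfrac{n^2k}p$ |
| $\sqrt p\le k\le n/p$ | $\dfrac{nk}{\sqrt p}$ | $\sqrt p$ | $\dfrac{n^2k}p$ |

The table specializes Theorem 4 to $w=Cw_0$ and large $p$, up to constant factors. It applies to exact analytic algorithms on balanced single-copy layouts with $n\ge p^2$. In this setting, a latency that grows with $n$ is the unavoidable price of sublinear bandwidth. Pipelined selective inversion attains the optimum using only classical matrix multiplication.

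Theorem 1 also holds for $p\le n<p^2$, but we have not shown it to be tight throughout that range, where several processors may have to share the inversion of one block. We also leave open the optimal trade-offs for replicated input and for approximate solutions.
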